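# Limits of Affine Worst-Case to Average-Case Reductions for Linear Systems and Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaikuntanathan and Zamir used trapdoored matrices to reduce worst-case linear algebra over $\mathbb F_q$ to its average case. Their cryptographic assumption has since been removed for matrix multiplication and inversion, but not for linear systems or determinants. We prove that it cannot be removed by black-box reductions that see the $n\times n$ input $A$ only through queries $C+\sum_l P_lAR_l$, where $C$ is arbitrary and the multipliers have a short description.

For linear systems, we allow $n/100$ occurrences of $A$ or $A^\top$ in total. For determinants with $q\ge3$, we exclude transposes and allow the squared numbers of occurrences per query to sum to $\sqrt n/300$. Every such reduction fails for some oracle that is correct with probability $1-1/n$. If it works for all such oracles of polynomial size, then $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. If it also generates its query matrices non-adaptively in polynomial time, then one-way functions exist. For linear systems over fields of polynomial size $q\ge n$, this extends to all affine queries whose linear parts have a short description.

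In the same determinant model we find the exact success threshold. It is $s+(1-s)/\ell$, where $s$ is the limiting probability of singularity and $\ell$ is the least prime factor of $q-1$. The lower bound is unconditional, and the matching reduction uses trapdoored matrices. Within the model, this confirms the conjectured threshold $1/2$ for large fields of odd order. In characteristic two the threshold is smaller.

## 1 Introduction

When an algorithmic theorem is proved under a cryptographic assumption, one hopes to remove the assumption later. Vaikuntanathan and Zamir [VZ26] proved several such theorems using *trapdoored matrices*, which are pseudorandom matrices that come with a near-linear-size multiplication circuit. Masking a worst-case input with them makes it look random, in nearly quadratic time. This gives worst-case to average-case reductions for matrix multiplication, inversion, linear systems and determinants.

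For the first two problems, unconditional reductions are now known [GNSSS26, CMS26]. For the other two, these works obtain only hardness amplification: an algorithm for some inputs becomes an algorithm for most inputs. Couteau, Melissaris and Sajith [CMS26] single out an unconditional reduction for linear systems as their main open problem.

The determinant raises a second question. An algorithm that returns $\pm\det A$ with a random sign is right about half of the time, and it is unclear how to use it. This led [VZ26] to conjecture that $1/2$ is the success threshold over large fields, and to ask for the lowest usable success probability.

We answer both questions for a class of black-box reductions that contains those of [VZ26] for these two problems.

### 1.1 Our Results

Our reductions are randomized, adaptive and computationally unbounded, but they see the input only through queries. The basic query is a *pencil of width $k$*,
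$$B(A)=C+\sum_{l=1}^k P_lA_lR_l,\qquad A_l\in\{A,A^\top\},$$
with at most $kn$ rows and columns. Pencils express additive masks, multiplicative masks, low-rank updates and block arrangements. The reduction may also multiply $A$ by vectors.

A reduction is *succinct* if the linear parts of its queries can be described by $n^2/20$ field elements. The masks $C$ are unrestricted. Sparse, low-rank and trapdoored multipliers all have short descriptions. Some condition of this kind is needed, since a uniformly random multiplier gives an unconditional reduction at the price of a full matrix multiplication.

An oracle is *near-perfect* if it is correct with probability $1-1/n$ on random instances. We say that a reduction **requires hardness** if all of the following hold.

- **(a)** It fails for some near-perfect oracle.
- **(b)** If it works for all near-perfect oracles of polynomial size, then $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
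- **(c)** If it works for all near-perfect oracles of polynomial size, and generates its oracle matrices non-adaptively in polynomial time, then one-way functions exist.

**Theorem (Section 4).** *Over every fixed finite field, a succinct reduction for linear systems whose pencils have total width at most $n/100$ requires hardness. If $n\le q\le\mathrm{poly}(n)$, this holds for arbitrary affine queries, where a query of dimension $N$ is charged $\lceil N/n\rceil$.*

The bound is optimal up to the constant, because $n$ matrix-vector products reveal $A$. With trapdoored matrices, $O(\log n)$ queries of width one suffice [VZ26].

For the determinant we consider pencils without transposes. The *weight* of a reduction is the sum of the squares of its widths.

**Theorem (Section 5.3).** *For fixed $q\ge3$, a succinct determinant reduction of weight at most $\sqrt n/300$ requires hardness.*

For comparison, writing down $\Omega(\sqrt n)$ matrices of dimension $n$ already takes longer than computing the determinant by fast matrix multiplication.

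Let $s=1-\prod_{j\ge1}(1-q^{-j})$, let $\ell$ be the least prime factor of $q-1$, and put
$$\theta_q=s+\frac{1-s}{\ell}.$$

**Theorem (Sections 5.2 and 5.4).** *Fix $q\ge3$. There is a polynomial-time oracle with success probability $\theta_q-o(1)$ for which every determinant reduction of weight at most $\sqrt n/300$ fails, succinct or not. Assuming trapdoored matrices, success probability $\theta_q+\varepsilon$ suffices for any constant $\varepsilon>0$, with weight $O(\log n)$.*

Thus $\theta_q\to1/2$ along odd $q$, as conjectured. In contrast, $\theta_q\to1/3$ along powers of four, and $\theta_q=O(1/q)$ when $q-1$ is prime. The lower bound holds even if the reduction can also solve linear systems and test singularity exactly.

**An Overview of the Techniques.** Our oracles know $A$ and refuse every query that carries too much information about it. Such queries are rare among all matrices, so the oracles are near-perfect. If one-way functions do not exist, the refusals can be decided efficiently. The main difficulty is to show that queries which are individually harmless are also harmless together.

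For linear systems, we find the step at which $A^{-1}b$ is first confined to a short list. The matrix $B$ queried at that step determines the corresponding query for many shifted inputs $A+\Delta$. Replaying the step on these shifts recovers a constant fraction of $A$ from $B$ and a short description.

For determinants, we move $A$ along a line $A+\mathrm{Tr}(tuv^\top)$ parametrized by a large extension field. We choose $u,v$ so that the Galois conjugates do not interact. Every queried determinant then becomes a constant times the norm of a low-degree polynomial in $t$. Weil's bound describes their joint distribution, even over $\mathbb F_3$, and exhibits a symmetry that changes $\det A$ while preserving the answers.

### 1.2 Related Work

The determinant reduction of [VZ26] needs success probability above $3/4$ for large $q$. Hhan and Lee [HL26] lowered this to $1/2+\varepsilon$ for sufficiently large $q$, under a ring-LPN assumption. Golovnev et al. [GNSSS26] and Couteau et al. [CMS26] developed amplification by low-rank shifts. According to [GNSSS26], Zamir [Zam26] independently found that technique and gave further cryptographic reductions for rank and determinant. We know his work only through that account.

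Our matching reduction combines low-rank shifts with the method of [VZ26], and may overlap with these works. We include it to show that the threshold is tight. Our contribution is the lower bounds. The oracle in Section 5.2 generalizes the $\pm\det$ example of [VZ26], for which no lower bound was proved there.

Lower bounds are known for matrix-vector queries [SWYZ19, CHL21], including for the sign of a real determinant [Chi26]. Those models contain no oracle for linear systems or determinants. Barriers to average-case reductions for $\mathsf{NP}$ appear in [FF93, BT06]. Our counting argument is in the spirit of the compression method of [GT00]. Deriving one-way functions from a gap between statistical and computational distance goes back to [IL89, Gol90].

## 2 Black-Box Reductions

Let $\mathbb F=\mathbb F_q$. The field is fixed, except in the large-field case of Section 4, where $q=q(n)$ is polynomially bounded and efficiently computable. Throughout, $n$ is sufficiently large. We use freely that more than a quarter of all square matrices are invertible.

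**Definition 2.1 (Queries).** An *affine query* is a matrix-valued map $B(A)=C+L(A)$ with $L$ linear. Its cost is the least $k\ge1$ such that $B(A)$ has at most $kn$ rows and columns. A pencil of width $k\ge1$ has cost $k$. A pencil is *plain* if it does not use $A^\top$.

**Definition 2.2 (Reductions).** A *solving reduction* knows $b\neq0$ and seeks $A^{-1}b$. Each of its steps is one of the following:

- an *oracle call*, in which it chooses a square query $B$ and a vector $c$, and receives $\mathcal O(B(A),c)$;
- a *measurement*, in which it chooses a query $B$ with one column, and receives $B(A)$.

A *determinant reduction* seeks $\det A$ and uses plain pencils. Each of its steps is one of the following:

- an *oracle call*, in which it receives $\mathcal O(B(A))$;
- a *dependency query*, in which it learns the first column (or row) of $B(A)$ spanned by the preceding ones, together with the coefficients, or learns that there is none.

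Dependency queries provide matrix-vector products on both sides, singularity tests and exact solutions of linear systems. Bounds on cost and weight refer to the sum over all steps, in every run.

**Definition 2.3 (Succinctness and Non-Adaptivity).** A reduction is *succinct* if there is a polynomial-time algorithm that, for every run, outputs the linear parts of all queries when given a suitable string of $\lfloor n^2/20\rfloor$ field elements. For pencils it outputs the terms and their matrices $P_l,R_l$.

A reduction is *non-adaptive* if its oracle matrices are taken from a list of at most $n$ queries, sampled beforehand in polynomial time. Its other choices may still be adaptive.

**Definition 2.4 (Oracles).** An oracle is a sequence $\mathcal O=(\mathcal O_n)$ of randomized maps, which use fresh coins on each call. It is *near-perfect* if, in every dimension $N$, the map $\mathcal O_n$ is correct on a uniform instance with probability at least $1-1/n$. For linear systems the instance has an invertible matrix. The oracle has *polynomial size* if it is computed by randomized circuits of size $\mathrm{poly}(n,N)$.

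A reduction *works for* $\mathcal O$ if, for all large $n$ and every input with $A$ invertible, it is correct with probability at least $2/3$ when given $\mathcal O_n$.

We use four published results.

- **Probability estimation** ([IL89, IL90], see [IRS22]). Suppose one-way functions do not exist. For every polynomial-time samplable $(\mu_n)$ there is a probabilistic polynomial-time algorithm that, for infinitely many $n$, estimates $\mu_n(z)$ within a constant factor with probability at least $1-n^{-6}$ over $z\sim\mu_n$ and its coins.
- **Approximate counting** [Sto83]. The number of witnesses of a polynomial-time predicate can be approximated within any constant factor greater than one in deterministic polynomial time with a $\mathsf{PH}$ oracle.
- **Reed–Muller distance** [KLP68]. A polynomial of degree at most $d$ that is nonzero somewhere on $\mathbb F_q^m$ is nonzero on at least a $q^{-d/(q-1)}$ fraction of it.
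- **Weil's bound** [LN97, Theorem 5.41]. Let $\psi$ be a multiplicative character of order $m>1$ of a finite field $\mathbb E$. Let $f\in\mathbb E[t]$ have $d$ distinct roots in its splitting field, and not be a constant times an $m$-th power. Then $|\sum_t\psi(f(t))|\le(d-1)\sqrt{|\mathbb E|}$.

## 3 Oracles that Refuse to Answer

Consider pairs $z=(A,B)$, where $A$ is $n\times n$ and $B$ is square of dimension $N\le n^2$. Put $\bar N=\max(N,n)$. For pairs of the same dimension, define
$$d(z,z')=\operatorname{rank}(A-A')+\operatorname{rank}(B-B').$$
At most $(j+1)q^{2\bar Nj}\le q^{3\bar Nj}$ pairs lie at distance $j$ from a given pair.

A set $\mathcal E$ of pairs is *sparse* if each $B$ is paired with at most $q^{0.9n^2}$ matrices $A$. A *score* is a real function on pairs with $|\Phi(z)-\Phi(z')|\le4\bar N\,d(z,z')$.

On each call, the oracle $\mathcal O_A^\Phi$ draws a fresh uniform integer *cutoff* $\xi\in[n^2/40,n^2/20]$. It returns $\bot$ if $\Phi(A,B)\ge\xi$, and the correct answer otherwise. A solving oracle also returns $\bot$ on singular matrices. A step is *answered* if it does not return $\bot$. Returning $0$ in place of $\bot$ would only give the reduction less information.

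**Lemma 3.1.** *Consider a reduction with at most $n$ calls, each of dimension at most $n^2$. Let $\mathcal E$ be a sparse set decidable in $\mathsf{PH}$. Suppose that for every score $\Phi$ and a uniform invertible $A$,*
$$\Pr\big[\text{the output with }\mathcal O_A^\Phi\text{ is correct, and no answered call has }(A,B(A))\in\mathcal E\big]\le0.6 .$$
*Then the reduction requires hardness.*

*Proof.* Let $\nu$ choose $N\le n^2$ uniformly, and then a uniform pair of that dimension. In each case we construct oracles depending on $A$ with two properties: they refuse a $\nu$-random pair with probability $O(n^{-6})$, and the reduction succeeds with average probability at most $0.6+o(1)$.

This suffices. By Markov's inequality and a union bound over dimensions, the oracle is near-perfect for all but an $o(1)$ fraction of invertible $A$. For one of these $A$, the success probability is below $2/3$.

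*Parts (a) and (b).* Take $\Phi(z)=\max\{0,\;n^2/20-4\bar N\,d(z,\mathcal E)\}$. Every pair in $\mathcal E$ is refused, so the average success probability is at most $0.6$. A pair whose score reaches the cutoff is within distance $n^2/(160\bar N)$ of $\mathcal E$. Such pairs have $\nu$-measure at most $2q^{-n^2/10+3n^2/160}$. This proves (a).

If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $\mathsf{PH}\subseteq\mathsf{P/poly}$, so $\Phi$ has polynomial-size circuits. The oracle then has polynomial size, as it answers by Gaussian elimination. This proves (b).

*Part (c).* Suppose one-way functions do not exist. Let $\mu$ be an equal mixture of $\nu$ and the law of $(A,B(A))$, where $A$ is uniform and $B$ is a random member of the reduction's list. We implement the uniform choices with fair bits, changing each probability by at most a constant factor. Then $\mu$ is samplable and $\nu\le O(1)\mu$. Put
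$$\iota(z)=\log_q\frac{\mu(z)}{\nu(z)},\qquad \Phi(z)=\max_{z'}\big(\iota(z')-4\bar N\,d(z,z')\big).$$
This is a score with $\Phi\ge\iota$, and
$$\mathbb E_{z\sim\mu}\,q^{\Phi(z)-\iota(z)}=\sum_z\nu(z)q^{\Phi(z)}\le\sum_{z'}\mu(z')\sum_{j\ge0}q^{-\bar Nj}\le2 .$$
Hence $\mu(\Phi>\iota+\sqrt n)\le2q^{-\sqrt n}$. Also, the pairs in $\mathcal E$ with $\iota<n^2/20$ have $\mu$-measure at most $q^{n^2/20}\nu(\mathcal E)\le q^{-n^2/20}$.

The expected number of listed queries that land in a set is $O(n)$ times its $\mu$-measure. So with probability $1-o(1)$, no listed query lands in either exceptional set. In that event $\mathcal O_A^\Phi$ answers no call in $\mathcal E$. The success probability with $\mathcal O_A^\Phi$ is therefore at most $0.6+o(1)$.

For infinitely many $n$, probability estimation gives an efficient estimate $\hat\iota=\iota\pm O(1)$, with failure probability at most $n^{-6}$ under $\mu$. Our oracle refuses when $\hat\iota\ge\xi$. With probability $1-o(1)$ we have $|\hat\iota-\Phi|\le2\sqrt n$ on every call. A fresh cutoff separates two such values with probability $O(n^{-3/2})$. Thus our oracle and $\mathcal O_A^\Phi$ give the same run with probability $1-o(1)$.

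Finally, $\mathbb E_\nu\,q^\iota=1$ and $\nu\le O(1)\mu$, so our oracle refuses under $\nu$ with probability $O(n^{-6})$. For the remaining $n$, use an exact oracle. ∎

## 4 Solving Linear Systems

**Theorem 4.1.** *Consider a succinct solving reduction of cost at most $n/100$. Suppose that its queries are pencils, or that they are arbitrary affine queries and $n\le q\le\mathrm{poly}(n)$. Then it requires hardness.*

Fix $b\ne0$. Append a final measurement of $A\hat x$, where $\hat x$ is the output. The cost is now at most $K=\lfloor n/100\rfloor+1$.

### 4.1 Recovering the Input from One Query

**Definition 4.2 (Decoders).** A *decoder* consists of a subspace $D\subseteq\mathbb F^{n\times n}$, a linear map $L:\mathbb F^{n\times n}\to\mathbb F^{N\times N}$, a vector $c\in\mathbb F^N$, and lists $\Lambda(x)\subseteq\mathbb F^n$ of size at most $q^{2K}$, one for each $x\in\mathbb F^N$.

A pair $(A,B)$ *passes* if both matrices are invertible and $y=A^{-1}b$ satisfies
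$$y\in\Lambda(B^{-1}c)\qquad\text{and}\qquad\dim(Dy)>n/2 .$$
The decoder *links $A$ to $B$ at rate $\rho$* if $(A+\Delta,B+L(\Delta))$ passes for at least a $\rho$ fraction of $\Delta\in D$.

If $\dim(Dy)>n/2$, then for every $A$,
$$\Pr_{\Delta\in D}[(A+\Delta)y=b]\le q^{-n/2}.\tag{1}$$

**Lemma 4.3.** *A decoder links at most $q^{0.8n^2}$ matrices $A$ to a given $B$ at rate $q^{-6K}$.*

*Proof.* Let $m=\lfloor n/4\rfloor$. For $j=1,\dots,m$, independently draw a uniform $\Delta_j\in D$ and a uniform $y_j\in\Lambda((B+L(\Delta_j))^{-1}c)$. Abort if this is impossible. Call $A$ *caught* if the $y_j$ are linearly independent and $(A+\Delta_j)y_j=b$ for every $j$. Each outcome catches at most $q^{n^2-mn}$ matrices.

Fix a linked $A$ and the first $j-1$ draws. By (1), the probability that $\Delta_j$ gives a passing pair whose solution lies outside the span of $y_1,\dots,y_{j-1}$ is at least $q^{-6K}-q^{-n/4}\ge q^{-6K}/2$. That solution is then chosen as $y_j$ with probability at least $q^{-2K}$.

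So $A$ is caught with probability at least $q^{-9Km}$. The number of linked matrices is therefore at most $q^{n^2-m(n-9K)}\le q^{0.8n^2}$. ∎

### 4.2 Finding the Critical Step

*Proof of Theorem 4.1.* Fix a score, the reduction's coins and the cutoffs. A *state* $\tau$ is a sequence of answers, and it determines the next step. We attach to $\tau$ an affine space $V_\tau$ that contains all inputs reaching it. We also attach a space $D$ and lists $\Lambda(x)$, indexed by the next answer $x$.

*Affine queries.* Define $V_\tau$ by the measurements and by the equations $B_j(A)x_j=c_j$ of the answered calls. Let $D$ be its direction space, and let $D_x$ be the direction space after the next step is answered by $x$. Put
$$\Lambda(x)=\{y:\dim(D_xy)\le n/2\}.$$
Any $h$ independent vectors in this list force $\operatorname{codim}D_x\ge hn/2$. Since $\operatorname{codim}D_x\le Kn$, the list has size at most $q^{2K}$.

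*Pencils.* Along with each answer $x$, reveal all products $A_lR_lx$. For a measurement, reveal the products $A_lR_l$. Thus $A$ is known on a subspace $X$ and $A^\top$ is known on a subspace $Y$, both of dimension at most $K$. Let $V_\tau$ be the set of matrices with these values, and let $\Lambda(x)$ be the space $X$ after the next answer $x$. Put $D=\{uv^\top:u\perp Y\}$, for a vector $v\perp X$ chosen below.

If the next step is a call, its linear part and right-hand side complete these data to a decoder. If it is a measurement, the list does not depend on the answer.

*The sparse set.* Each of these decoders is specified by the succinct string, the current step, the set of answered steps, the earlier solutions $x_j$, and the vectors $c$ and $v$. There are at most $q^{0.1n^2}$ such specifications of cost at most $K$. Given one, we can test passing in polynomial time.

Approximate counting therefore gives a set $\mathcal E$ in $\mathsf{PH}$ with two properties. It contains every pair linked by one of these decoders at rate $q^{-5K}$, and each of its pairs is linked by one of them at rate $q^{-6K}$. By Lemma 4.3, $\mathcal E$ is sparse. It does not depend on the score, coins or cutoffs.

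*Density of invertible queries.* Let $\Omega_\tau$ be the set of $A\in V_\tau$ for which all answered calls have invertible matrices. Among states of the same length and with the same positions of $\bot$, the sets $\Omega_\tau$ are disjoint, because $A$ determines the answers in order. Hence
$$\sum_\tau|\Omega_\tau|\le2^Kq^{n^2},\tag{2}$$
where the sum is over states that have a next step.

Consider the product of the determinants of the answered calls on a coset of $D$ in $V_\tau$. For affine queries it has degree at most $Kn$, and $q\ge n$. For pencils it has degree at most $K$, because a rank-one update changes a pencil of width $k$ by rank at most $k$. In both cases, the Reed–Muller bound shows that $\Omega_\tau$ has density at least $q^{-2K}$ in every coset that it meets.

*The critical step.* Suppose a run is correct, and write $y=A^{-1}b$. For affine queries, $\dim(Dy)$ starts at $n$ and ends at $0$. Call a step *critical* if it first brings this dimension to at most $n/2$. For pencils, call the step at which $y$ enters $X$ critical. In both cases a critical step exists and is answered.

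Let $S_\tau$ be the set of invertible $A$ whose run reaches $\tau$ and then takes a critical step that is either a measurement or a call with $(A,B(A))\notin\mathcal E$.

For affine queries, every $A\in S_\tau$ passes. For pencils, $A$ passes when $v^\top A^{-1}b\ne0$. Since $A^{-1}b\notin X$, averaging gives a $v\perp X$ for which at least half of $S_\tau$ passes. For a measurement, passing means that $y$ is in the fixed list and $\dim(Dy)>n/2$.

In a coset of $D$ that meets $S_\tau$, less than a $q^{-5K}$ fraction of the matrices pass. For a call, this follows from the definition of $\mathcal E$. For a measurement, (1) bounds the fraction by $q^{2K-n/2}$. Summing over these cosets and using the density bound gives
$$|S_\tau|\le2q^{-3K}|\Omega_\tau| .$$
By (2), the sets $S_\tau$ together contain an $o(1)$ fraction of the invertible matrices. Averaging over coins and cutoffs verifies the hypothesis of Lemma 3.1. ∎

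## 5 Determinant Computation

Fix $q\ge3$ and put $w=\lfloor\sqrt n/300\rfloor+1$. Both lower bounds rest on a way to resample the input without changing the reduction's view.

### 5.1 Lines over an Extension Field

Take subspaces $X,Y\subseteq\mathbb F^n$ of dimension at most $w$, a matrix $A^*$, and square plain pencils $B_0,\dots,B_Q$. We require that $B_0(A)=A$ and that the widths satisfy $\sum_{i=0}^Qk_i^2\le w$. The corresponding *cell* is
$$\Omega=\{A:\ (A-A^*)X=0,\ \ Y^\top(A-A^*)=0,\ \ \text{every }B_i(A)\text{ is invertible}\}.$$

The *blocks* of a pencil $B(A)=C+\sum_lP_lAR_l$ at $A$ are the $n\times n$ matrices $R_lB(A)^{-1}P_{l'}$. The only block of $B_0$ is $A^{-1}$. A pencil *exposes* $A$ if some linear combination of its blocks differs from $A^{-1}$ by a matrix of rank at most $10w^2$.

**Lemma 5.1.** *One can choose, for every $A\in\Omega$, a random affine subspace $\mathcal L\ni A$ with the following properties.*

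1. *If $A$ is uniform on any set $\Omega'\subseteq\Omega$, then given $\mathcal L$ it is uniform on $\Omega'\cap\mathcal L$.*
2. *For each $A$, with probability $1-o(1)$ there are integers $m_0=1,m_1,\dots,m_Q$ such that:*
   - *$m_i=0$ whenever $B_i$ does not expose $A$;*
   - *for all $h,\gamma_0,\dots,\gamma_Q\in\mathbb F^*$, the determinant vectors $(\gamma_i)_i$ and $(h^{m_i}\gamma_i)_i$ occur equally often on $\mathcal L$, up to a factor $1+o(1)$.*

*Here the determinant vector of $A'$ is $(\det B_i(A'))_i$, and the error terms depend only on $n$ and $q$.*

*Proof.* Let $\mathbb E/\mathbb F$ have degree $e=6w$, with trace $\mathrm{Tr}$ and norm $\mathrm{Nm}$. Let $\sigma,\tau$ range over its Galois group. List the blocks of all the pencils at $A$ as $(G_g)_{g\in\mathcal G}$, where $|\mathcal G|\le w$.

Draw $u\in\mathbb E^n$ uniformly subject to $u\perp Y$. Then draw $v\in\mathbb E^n$ uniformly subject to $v\perp W$, where
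$$W=\operatorname{span}_{\mathbb E}\big(X\cup\{G_gu^\sigma:g\in\mathcal G,\ \sigma\ne1\}\big).$$
Define $A_t=A+\mathrm{Tr}(tuv^\top)$, with the trace taken entrywise, and $\mathcal L=\{A_t:t\in\mathbb E\}$. Every $A_t$ satisfies the linear constraints of the cell.

*Step 1: Determinants along the line.* Fix a pencil $B_i$ and write $B=B_i(A)$. Let $U$ have columns $P_lu$, let $V^\top$ have rows $v^\top R_l$, and put $Z_i=V^\top B^{-1}U$. Then
$$B_i(A_t)=B+\sum_\sigma t^\sigma U^\sigma(V^\sigma)^\top .$$
By the choice of $v$, we have $(V^\sigma)^\top B^{-1}U^\tau=0$ for $\sigma\ne\tau$. Sylvester's determinant identity therefore gives
$$\det B_i(A_t)=\det B_i(A)\cdot\mathrm{Nm}(p_i(t)),\qquad p_i(t)=\det(I+tZ_i).\tag{3}$$
Here $\deg p_i\le k_i$, and $p_0(t)=1+\lambda t$ with $\lambda=v^\top A^{-1}u$.

*Step 2: Uniformity.* The same orthogonality gives
$$B_i(A_t)B^{-1}U^\tau=U^\tau(I+tZ_i)^\tau .$$
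If $A_t\in\Omega$, then $I+tZ_i$ is invertible by (3). So $B_i(A_t)^{-1}U^\tau$ and $B^{-1}U^\tau$ have the same column span. Applying the matrices $R_l$ shows that $W$ is the same at $A_t$ as at $A$. Thus $(u,v)$ is drawn with the same probability from every point of $\Omega\cap\mathcal L$. This proves Property 1.

*Step 3: Isolating the low-rank relations.* Write $G_a=\sum_ga_gG_g$. For a subspace $\mathcal K\subseteq\mathbb F^{\mathcal G}$, put
$$I(\mathcal K)=X+\sum_{a\in\mathcal K}G_a(Y^\perp).$$
Choose $\mathcal K_0$ to maximize $8w\dim\mathcal K-\dim I(\mathcal K)$, as in a Harder–Narasimhan filtration. Comparing with the zero subspace gives $\dim I(\mathcal K_0)\le9w^2$. Hence
$$\operatorname{rank}G_a\le10w^2<n\qquad\text{for all }a\in\mathcal K_0.\tag{4}$$
By maximality, adding $j$ dimensions to $\mathcal K_0$ adds at least $8wj$ dimensions to $I(\mathcal K_0)$.

Write $u=\sum_{c=1}^e\omega_cu_c$ in a basis $(\omega_c)$ of $\mathbb E/\mathbb F$. The $u_c$ are independent and uniform in $Y^\perp$. Take $a_1,\dots,a_e\in\mathbb F^{\mathcal G}$ spanning $j\ge1$ dimensions modulo $\mathcal K_0$. Modulo $I(\mathcal K_0)$, the vector $\sum_cG_{a_c}u_c$ is uniform in a space of dimension at least $8wj$. It depends only on the tuple modulo $\mathcal K_0$, for which there are at most $q^{j(e+w)}=q^{7wj}$ choices.

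By a union bound, except with probability $\sum_{j\ge1}q^{-wj}=o(1)$,
$$\sum_cG_{a_c}u_c\in X\quad\Longrightarrow\quad a_1,\dots,a_e\in\mathcal K_0 .$$
This is a statement about the kernel of an $\mathbb F$-linear map, so it remains true after extending scalars to $\mathbb E$.

Now suppose $G_au\in W$ for some $a\in\mathbb E^{\mathcal G}$. Then $\sum_\sigma G_{a(\sigma)}u^\sigma\in\mathbb E\otimes X$ for some vectors $a(\sigma)$ with $a(1)=a$. It follows that $\sum_\sigma\omega_c^\sigma a(\sigma)\in\mathbb E\otimes\mathcal K_0$ for every $c$. Since the matrix $(\omega_c^\sigma)$ is invertible, we obtain
$$G_au\in W\quad\Longrightarrow\quad a\in\mathbb E\otimes\mathcal K_0.\tag{5}$$

*Step 4: Choosing the exponents.* By (4) and (5), $A^{-1}u\notin W$. So $\lambda$ is uniform in $\mathbb E$.

Suppose $B_i$ does not expose $A$. By (4), the coordinate vector of the block $A^{-1}$ lies outside the span of $\mathcal K_0$ and the coordinate vectors of the blocks of $B_i$. This also persists over $\mathbb E$. By (5), $A^{-1}u$ lies outside the span of $W$ and the vectors $G_gu$ belonging to $B_i$. The entries of $Z_i$ are the corresponding values $v^\top G_gu$, so $\lambda$ is independent of $Z_i$ given $u$.

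Therefore, except with probability $w/|\mathbb E|$, the value $\lambda$ is nonzero and is not an eigenvalue of any such $Z_i$. Let $m_i$ be the multiplicity of $-1/\lambda$ as a root of $p_i$. Then $m_0=1$, and $m_i=0$ whenever $B_i$ does not expose $A$.

*Step 5: Equidistribution.* Let $\Gamma=(\mathbb F^*)^{Q+1}$, so that $|\Gamma|\le q^w$. Let $T$ be the set of $t\in\mathbb E$ at which no $p_i$ vanishes, and put $\gamma(t)=(\mathrm{Nm}\,p_i(t))_i$ for $t\in T$.

Fix a character $\chi$ of $\mathbb F^*$ of order $q-1$. The characters of $\Gamma$ are $\psi=(\chi^{r_i})_i$ with $1\le r_i\le q-1$, and
$$\psi(\gamma(t))=(\chi\circ\mathrm{Nm})(f_\psi(t)),\qquad f_\psi=\prod_ip_i^{r_i}.$$
Let $\Psi$ be the subgroup of those $\psi$ for which $q-1$ divides every root multiplicity of $f_\psi$. Since $f_\psi(0)=1$, such an $f_\psi$ is a $(q-1)$-th power in $\mathbb E[t]$. So every $\gamma(t)$ lies in the annihilator $\Psi^\perp\subseteq\Gamma$.

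For $\psi\notin\Psi$, Weil's bound gives $|\sum_{t\in T}\psi(\gamma(t))|\le wq^{3w}$. By Fourier inversion, each element of $\Psi^\perp$ is attained
$$|T|\,|\Psi|/|\Gamma|\ \pm\ wq^{3w}$$
times. The main term is at least $q^{5w}/2$, so these counts agree up to a factor $1+o(1)$.

For $\psi\in\Psi$, the multiplicity at $-1/\lambda$ gives $\sum_ir_im_i\equiv0\pmod{q-1}$. Thus $(h^{m_i})_i\in\Psi^\perp$ for every $h\in\mathbb F^*$. Since the map $t\mapsto A_t$ has fibers of equal size, (3) now gives Property 2. ∎

**From Transcripts to Cells.** We give a determinant reduction extra information, so that its view determines a cell. We begin with $X=Y=0$ and the pencil $B_0$. An answered call with $B(A)$ invertible adds $B$ to the list of pencils.

For a singular answered call or a column dependency query, let $x$ be the first dependency, and let $B'$ consist of the columns before the dependent one. Reveal $x$ and all products $AR_lx$, and add the vectors $R_lx$ to $X$. If there is no dependency, just put $B'=B$.

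Then reveal a uniformly random matrix $M$ for which $[B'(A)\mid M]$ is square and invertible, and add this pencil to the list. The number of choices for $M$ does not depend on $A$. The revealed products and the invertibility of this pencil together force the same first dependency. Row queries are handled symmetrically, using $Y$. Refused calls add nothing.

Fix the coins and any cutoffs, and let $A$ be uniform and invertible. Given the enlarged transcript, $A$ is uniform on the part of a cell $\Omega$ that agrees with the answers to the invertible answered calls and with the pattern of refusals. Let $J$ index the pencils of those calls.

### 5.2 The Success Threshold

**Theorem 5.2.** *Let $H\le\mathbb F^*$ have order $\ell$. Let $\mathcal O$ return $0$ on singular matrices, and a fixed representative of the coset $\det(B)H$ otherwise. Its success probability tends to $\theta_q$ with the dimension. On a uniform invertible input, every determinant reduction of weight at most $\sqrt n/300$ succeeds with $\mathcal O$ with probability at most $1/\ell+o(1)$.*

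*Proof.* The determinant of a uniform invertible matrix is uniform in $\mathbb F^*$. This gives the success probability of $\mathcal O$.

Given the enlarged transcript, $A$ is uniform in $\Omega$ subject to prescribed cosets $\det(B_i(A))H$ for $i\in J$. Reveal $\mathcal L$ as well. By Lemma 5.1, $A$ is then uniform on the points of $\Omega\cap\mathcal L$ that meet these conditions.

With probability $1-o(1)$, the line has the symmetry in Property 2. For $h\in H$, multiplying the determinant vector by $(h^{m_i})_i$ preserves every prescribed coset and multiplies $\det A$ by $h$. So no value of $\det A$ has conditional probability above $(1+o(1))/\ell$. ∎

### 5.3 The Need for Cryptography

**Theorem 5.3.** *A succinct determinant reduction of weight at most $\sqrt n/300$ requires hardness.*

*Proof.* Let $\mathcal E$ consist of the pairs of invertible matrices $(A,B)$ for which
$$\operatorname{rank}\Big(A^{-1}-\sum_{l,l'}a_{ll'}R_lB^{-1}P_{l'}\Big)\le10w^2$$
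for some scalars $a_{ll'}$ and some pencil of width $k$, with $k^2\le w$, described by a succinct string. This set is in $\mathsf{NP}$. Each $B$ is paired with at most $w\,q^{n^2/20+w+20w^2n}$ matrices, so $\mathcal E$ is sparse.

Run the reduction with $\mathcal O_A^\Phi$, form the cell, and draw $\mathcal L$. Along $\mathcal L$, the input changes by rank at most $e=6w$, and a pencil of width $k$ changes by rank at most $ke$. The score of a call of width $k$ therefore changes by at most
$$4kn(k+1)e\le48k^2wn .$$
Each cutoff is drawn after its call is chosen. So the probability that some cutoff is this close to the score of its call is at most
$$\sum_i\frac{41\,(96k_i^2wn+1)}{n^2}\le\frac{4000\,w^2}{n}<0.05 .$$

Call the transcript and line *good* if the pattern of refusals is constant on $\mathcal L$, and the symmetry in Property 2 holds with $m_0=1$ and $m_i=0$ for all $i\in J$. If no answered call lies in $\mathcal E$, then no pencil in $J$ exposes $A$. Thus the probability that no answered call lies in $\mathcal E$ and yet the line is not good is at most $0.05+o(1)$.

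On a good line, the symmetry multiplies $\det A$ by any $h\in\mathbb F^*$ and preserves all answers. The conditional success probability is then at most $(1+o(1))/(q-1)\le1/2+o(1)$. The total is below $0.6$, so Lemma 3.1 applies. ∎

### 5.4 A Matching Reduction

Here we assume trapdoored matrices that fool polynomial-size circuits, can be sampled in time $\tilde O(n^2)$, and can be multiplied by a vector in time $\tilde O(n)$.

**Theorem 5.4.** *Fix $q\ge3$ and $\varepsilon>0$, and assume such a family exists. Suppose $\mathcal O$ runs in polynomial time $T(n)\ge n^2$ and computes the determinant of a uniform matrix with probability at least $\theta_q+\varepsilon$. Then the determinant of every matrix can be computed with high probability in time $\tilde O(T(n))$, by a succinct non-adaptive reduction of weight $O(\log n)$.*

*Proof.* For $y\in\mathbb F^*$, let
$$f_y(B)=\Pr[\det B\ne0\text{ and }\mathcal O(B)=y\det B],\qquad\pi(y)=\mathbb E_Bf_y(B).$$
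Let $s_n\le s$ be the probability of singularity in dimension $n$. Then $\sum_y\pi(y)\le1-s_n$ and $\pi(1)\ge(1-s_n)/\ell+\varepsilon$.

Every $g\ne1$ has order at least $\ell$, so some power of $g$ has $\pi$-value at most $(1-s_n)/\ell$. Hence $|\pi(gy)-\pi(y)|\ge\varepsilon/q$ for some $y$. Put $\eta=\varepsilon/(10q)$. In the maximum norm, distinct multiplicative shifts of $\pi$ are at least $10\eta$ apart, and each is at least $5\eta$ from every constant vector.

Let $S=I+UV^\top$ for uniform $U,V\in\mathbb F^{n\times r}$, where $r$ is a large constant. The value $\det S=\det(I_r+V^\top U)$ is easy to compute. Define
$$\pi_B(y)=\Pr[\det S\ne0\text{ and }\mathcal O(SB)=y\det S].$$

If $B$ is invertible, then $SB$ is distributed as $B+UV^\top$, so $\pi_B(y\det B)=\mathbb E f_y(B+UV^\top)$. We use the low-rank shift argument of [GNSSS26, CMS26, Zam26]. Averaging over $UV^\top$ multiplies the additive Fourier coefficient indexed by a matrix $Z$ by $q^{-r\operatorname{rank}Z}$. The average therefore has variance at most $q^{-2r}$ over uniform $B$. For large $r$, at most a $10^{-3}$ fraction of all matrices are invertible and have $|\pi_B(y\det B)-\pi(y)|>\eta/2$ for some $y$.

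If $B$ is singular, choose $\kappa\ne0$ with $\kappa^\top B=0$. Replacing $V$ by $V+\kappa z^\top$ leaves $SB$ unchanged. When $S$ is invertible, it multiplies $\det S$ by
$$1+\kappa^\top U(I_r+V^\top U)^{-1}z .$$
For uniform $z$, this factor is uniform unless $\kappa^\top U=0$. So $\pi_B$ is within $q^{-r}\le\eta/2$ of a constant vector.

A trial on input $A$ draws a trapdoored $R$. With constantly many calls it estimates $\pi_R$ and $\pi_{RA}$ within $\eta/2$, each with failure probability at most $10^{-3}$. Call an estimate *flat* if it is within $2\eta$ of a constant vector.

- If the estimate of $\pi_R$ is flat, discard the trial.
- Otherwise, if the estimate of $\pi_{RA}$ is flat, output $0$.
- Otherwise, output a $g$ for which the estimates of $\pi_{RA}(gy)$ and $\pi_R(y)$ differ by at most $2\eta$ for all $y$. Discard the trial if there is none.

For uniform $R$, outside an event of probability at most $0.004$, the trial is discarded exactly when $R$ is singular, and otherwise outputs $\det A$. Using a trapdoored $R$ changes the output distribution negligibly. The plurality of $O(\log n)$ trials is therefore correct with high probability. The multipliers $SR$ have descriptions of size $\tilde O(n)$, so the reduction is succinct. ∎

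## 6 Summary, Discussion and Open Problems

Within the model studied here, the reductions of [VZ26] for linear systems and determinants cannot be made unconditional without separating $\mathsf{NP}$ from $\mathsf{P/poly}$. For non-adaptive reductions, one-way functions are necessary. For the determinant, no assumption lowers the success threshold below $\theta_q$.

The lower bounds do not cover reductions that read and process the whole input, use the code of the oracle, or work only for oracles faster than matrix multiplication. The results on cryptography also do not cover fast linear maps with long descriptions, such as a uniformly random permutation of the $n^2$ entries. An unconditional reduction for linear systems, as sought in [CMS26], must leave our model in some such way.

Several questions remain inside the model. Can the determinant bound be raised from $\sqrt n$ to $n$, or extended to transposes? Is cryptography necessary for the determinant over $\mathbb F_2$? Does Theorem 4.1 hold for all affine queries over small fields? Do adaptive reductions also imply one-way functions?

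## References

- [BT06] A. Bogdanov, L. Trevisan. On worst-case to average-case reductions for NP problems. *SIAM J. Comput.*, 2006.
- [Chi26] A. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
- [CHL21] A. Childs, S.-H. Hung, T. Li. Quantum query complexity with matrix-vector products. arXiv:2102.11349.
- [CMS26] G. Couteau, N. Melissaris, T. R. Sajith. Hardness self-amplification in linear algebra and fine-grained cryptography. arXiv:2611.04680.
- [FF93] J. Feigenbaum, L. Fortnow. Random-self-reducibility of complete sets. *SIAM J. Comput.*, 1993.
- [GNSSS26] A. Golovnev, S. Nagargoje, I. Shinkar, H. Singh, N. Stephens-Davidowitz. Worst-case to average-case reductions for linear algebra: optimal, simple, and general. arXiv:2612.21504.
- [Gol90] O. Goldreich. A note on computational indistinguishability. *Inf. Process. Lett.*, 1990.
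- [GT00] R. Gennaro, L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. FOCS 2000.
- [HL26] M. Hhan, H. Lee. Trapdoored Clifford operators and applications. arXiv:2610.01848.
- [IL89] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.
- [IL90] R. Impagliazzo, L. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS 1990.
- [IRS22] R. Ilango, H. Ren, R. Santhanam. Robustness of average-case meta-complexity via pseudorandomness. STOC 2022.
- [KLP68] T. Kasami, S. Lin, W. Peterson. New generalizations of the Reed–Muller codes, Part I. *IEEE Trans. Inf. Theory*, 1968.
- [LN97] R. Lidl, H. Niederreiter. *Finite Fields*, 2nd edition. Cambridge University Press, 1997.
- [Sto83] L. Stockmeyer. The complexity of approximate counting. STOC 1983.
- [SWYZ19] X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736.
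- [VZ26] V. Vaikuntanathan, O. Zamir. Improving algorithmic efficiency using cryptography. arXiv, February 2025; SODA 2026.
- [Zam26] O. Zamir. Work of 2026, as described in [GNSSS26, Section 1.2].
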